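# Menger's Theorem with Errors: Exact Block Sizes for Correcting a Euclidean Distance Matrix

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a matrix of squared distances that should come from $n$ points in $\mathbb R^d$, and we ask whether changing at most $t$ elements makes this true. How large must principal submatrices be in order to decide the answer? For $t=0$, Menger's theorem gives the order $d+3$. We show that the exact order for all $d$ and $t$ is $(t+1)(d+2)+1$. A single submatrix of at most this order decides the answer and can be found in polynomial time. When the answer is yes, it has the same minimum corrections as the whole matrix. No general position assumption is used.

We also find the exact order when $t$ points may be deleted instead; it is $(t+1)(d+3)$. For positive distances, both orders drop by exactly $t+1$, apart from at most one value of $n$. This extends Menger's second theorem. As a consequence, both problems compress to $O(td)$ points, improving the known bound $O(t^2d^2)$.

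## 1 Introduction

We study to what extent error correction in a *Euclidean distance matrix*, **EDM**, is a local problem. Alfakih, Jung, Wolkowicz and Xu [2] locate a corrupted element by testing principal submatrices, or *blocks*. Their algorithms are promised that only one element is wrong. Suppose that this promise is in doubt. If every small block can be repaired by changing one element, can the whole matrix be repaired in the same way? How small may the blocks be, and what happens for $t$ errors?

The difficulty comes from the hard cases found in [2]. Without general position, a block can have many different repairs, and repairs of overlapping blocks need not agree. We show that the required block size nevertheless has a simple exact value. For one error it is $2d+5$.

### 1.1 Related Literature

The error-free case is due to Menger [10]; see also [6, Chapter IV]. Changes of a single element are treated in [1, 2]. Deletion of points, or *outliers*, is studied algorithmically in [12].

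The closest work is that of Bentert, Fomin, Golovach, Ramanujan and Saurabh [5]. They show that both of our problems are NP-hard already for $d=1$. They also compress an instance with budget $t$ to $O(t^2d^2)$ points. Their compression allows weights and mixtures of the two operations, which we do not consider. Approximation of the minimum number of changes is studied in [8]. A linear kernel for repair to a general metric is given in [4].

Our results are Helly-type theorems *with tolerance*, in the sense of Montejano and Oliveros [11]. The general bounds of that theory come from critical hypergraphs. Applied to deletion of points, they grow like a binomial coefficient in $d$ and $t$. Our proof for deletion adapts the union–intersection argument of Hajnal [9] for maximum independent sets in graphs.

### 1.2 Outline and Main Results

A hollow symmetric matrix is *positive* if all its off-diagonal elements are positive. To *repair* it is to turn it into an **EDM** of embedding dimension at most $d$. The symmetric pair $D_{ij},D_{ji}$ counts as one element.

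**Theorem 1.1.** *Let $d\ge1$ and $t\ge0$, and let $D$ be a hollow symmetric matrix of order $n$. Choose a row of the table.*

| | Operation | Assumptions | $N$ |
|---|---|---|---|
| (1) | change an element | none | $(t+1)(d+2)+1$ |
| (2) | change an element | $D$ positive, $n\ne N+1$ | $(t+1)(d+1)+1$ |
| (3) | delete a point | none | $(t+1)(d+3)$ |
| (4) | delete a point | $D$ positive, $(t,n)\neq(0,d+3)$ | $(t+1)(d+2)$ |

*Then $D$ can be repaired with at most $t$ operations if, and only if, every block of order at most $N$ can. In each row, and for every $n\ge N$, the number $N$ cannot be replaced by $N-1$.*

Section 2 gives the notation and two lemmas on blocks. Section 3 proves (1) by means of an algorithm. Section 4 proves (2), which needs the most geometry. Section 5 proves (3) and (4), and gives the compression for deletion. The examples for sharpness are in Section 6, and we conclude in Section 7.

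## 2 Problem Description, Good and Bad Blocks

### 2.1 Main Problem Description

Fix $d\ge 1$ and $D$. We identify a block with its index set $S\subseteq[n]$, and we write $S+s=S\cup\{s\}$ and $S-s=S\setminus\{s\}$.

A *placement* of $S$ is a map $p:S\to\mathbb R^d$. Its *errors* are the pairs $\{i,j\}\subseteq S$ with $\|p_i-p_j\|^2\ne D_{ij}$. These pairs, together with their new values, form a *correction* of $S$. A placement without errors is a *realization*. We call $S$ *good* if it has a realization, and *bad* otherwise. Unlike [2], we allow a good block to have embedding dimension less than $d$.

Let $\operatorname{err}(S)$ be the least number of errors in a placement of $S$. Let $\operatorname{out}(S)$ be the least number of indices whose deletion makes $S$ good.

**Problem 2.1.** *Find the least $N$ such that $\operatorname{err}([n])>t$ implies $\operatorname{err}(S)>t$ for some block with $|S|\le N$. Do the same for $\operatorname{out}$.*

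Both functions are monotone, which gives the "only if" part of Theorem 1.1. Moreover,
$$
|S\cap U|\le1\ \Longrightarrow\ \operatorname{err}(S\cup U)\ge \operatorname{err}(S)+\operatorname{err}(U).\tag{2.1}
$$

For good $S$, let $\rho(S)\le d+1$ be the largest number of affinely independent points in a realization, with $\rho(\emptyset)=0$. A subset $B$ *spans* $S$ if $\rho(B)=\rho(S)$. A minimal spanning subset is a *basis*. Running times count exact arithmetic operations.

### 2.2 Results on Blocks

We use two standard facts.

* **(F1)** Two realizations of the same set differ by an isometry of $\mathbb R^d$.
* **(F2)** The function $x\mapsto\|x-y\|^2-\|x-y'\|^2$ is affine. Hence the distances from a point to a set determine its distances to all points of the affine hull of that set.

We also use Menger's theorem on the quasi-congruence order.

**Theorem 2.2** ([10], [6, Chapter IV]). *If $D$ is positive, then every bad set with at least $d+4$ elements contains a bad set with $d+2$ elements.*

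The next lemma is Menger's bound $d+3$ with one index prescribed; compare [5, Lemma 11].

**Lemma 2.3.** *Let $s\notin R$. In $O(dn^2)$ operations we can either find that $R+s$ is good and return a basis, or return $B\subseteq R$ with $|B|\le d+2$ and $B+s$ bad.*

*Proof.* Let $G_{ij}=\frac12(D_{si}+D_{sj}-D_{ij})$ for $i,j\in R$. For $B\subseteq R$, the set $B+s$ is good exactly when $G_B\succeq0$ and $\operatorname{rank}G_B\le d$. By symmetric elimination, find a maximal $I\subseteq R$ with $G_I\succ0$ and $|I|\le d$. Let $\Sigma$ be the Schur complement of $G_I$.

If $\Sigma=0$, then $R+s$ is good, with basis $I+s$. If some $\Sigma_{ii}\neq0$, then either $\Sigma_{ii}<0$, or $\Sigma_{ii}>0$ and $|I|=d$. In both cases we take $B=I+i$. Otherwise $\Sigma$ has zero diagonal and some $\Sigma_{ij}\neq0$. Then $G_B\not\succeq0$ for $B=I\cup\{i,j\}$. ∎

The second lemma is a version of the gluing step in chordal **EDM** completion [3].

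**Lemma 2.4.** *Let $S$ and $R$ be disjoint. Suppose that $R$ is good, that $B$ spans $R$, and that $R+s$ is good for each $s\in S$. Then every placement $p$ of $S\cup B$ with no error meeting $B$ extends to $S\cup R$ without new errors.*

*Proof.* By (F1), some realization of $R$ agrees with $p$ on $B$. Use it to define $p$ on $R$. For $s\in S$, some realization of $R+s$ agrees with $p$ on $R$. It puts $s$ at a point having the same distances to $p(B)$ as $p_s$. By (F2), these two points have the same distances to $p(R)$. ∎

## 3 Changing Elements; Reduction to One Block

We grow a block in $t+1$ rounds. Each round either forces one more error or adds a basis of all the remaining points.

**Algorithm 3.1.** Set $S_0=\{1\}$. For $k=1,\dots,t+1$, put $R_k=[n]\setminus S_{k-1}$ and do the following.

1. If $R_k+s$ is bad for some $s\in S_{k-1}$, choose $B_k\subseteq R_k$ with $|B_k|\le d+2$ and $B_k+s$ bad.
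2. Otherwise, let $B_k$ be a basis of $R_k$.
3. Set $S_k=S_{k-1}\cup B_k$.

Return $K=S_{t+1}$.

**Theorem 3.2.** *Algorithm 3.1 uses $O((t+1)^2d^2n^2)$ operations, and*
$$|K|\le(t+1)(d+2)+1.$$
*If $\operatorname{err}(K)\le t$, then $\operatorname{err}([n])=\operatorname{err}(K)$, and $K$ and $[n]$ have the same minimum corrections.*

*Proof.* The size and the cost follow from Lemma 2.3. Let $p$ be a placement of $K$ with $\operatorname{err}(K)\le t$ errors. Define *layer* $k$ to be the set of pairs in $S_k$ that meet $B_k$. The $t+1$ layers are disjoint, so some layer $k$ contains no error.

Round $k$ did not use Step 1, since all pairs of the bad set $B_k+s$ would lie in this layer. So it used Step 2. By Lemma 2.4, the restriction of $p$ to $S_k$ extends to $[n]$ without new errors. The resulting correction is contained in that of $p$. Since $\operatorname{err}([n])\ge\operatorname{err}(K)$, the two corrections coincide and the two minima are equal.

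Conversely, an optimal placement of $[n]$ has at least $\operatorname{err}(K)=\operatorname{err}([n])$ errors inside $K$. Hence all its errors lie there. ∎

This proves the upper bound in Theorem 1.1(1). Taking $t=1$ gives the following statement, which includes the hard cases of [2].

**Corollary 3.3.** *Suppose that $[n]$ is bad. In $O(d^2n^2)$ operations we can find a block of order at most $2d+5$ whose single element corrections, both positions and values, are exactly those of $D$.*

## 4 Changing Elements; Positive Distances

Throughout this section $D$ is positive. We want to spend only $d+1$ new indices for each error. The obstacle is a bad set of $d+2$ new indices, any $d+1$ of which are consistent with each old index. We show that such a set lets us discard one round and then force two errors at once.

### 4.1 Placements with One Error

Suppose that $p$ is a placement of $U$ whose only error is $e=\{u,v\}$. Call a hyperplane a *mirror* if the reflection of $p_v$ in it has squared distance $D_{uv}$ from $p_u$.

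**Lemma 4.1.**

1. *For $Z\subseteq U\setminus e$, the set $Z\cup e$ is good if, and only if, $p(Z)$ lies in a mirror.*
2. *If $d=1$, there are at most two mirrors. If $d\ge2$, each affine subspace of dimension $d-2$ lies in at most two mirrors.*

*Proof.* 1. If $p(Z)$ lies in a mirror, reflect $p_v$ in it. Conversely, move a realization of $Z\cup e$ so that it agrees with $p$ on $Z+u$. It puts $v$ at some $y\neq p_v$. The perpendicular bisector of $y$ and $p_v$ is a mirror containing $p(Z)$.

2. Let $\delta=D_{uv}-\|p_u-p_v\|^2\ne0$. By the reflection formula, the hyperplane given by $h(x)=\nu^Tx+c=0$ is a mirror exactly when
$$q(h):=4h(p_u)h(p_v)-\delta\|\nu\|^2=0.$$
Consider the affine functions that vanish on the given subspace, or all affine functions if $d=1$. They form a two-dimensional space. It contains some $h\neq0$ with $h(p_u)=0$. This $h$ is not constant, so $q(h)\ne0$. A nonzero quadratic form in two variables vanishes on at most two lines through the origin. ∎

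The next two lemmas use the following hypothesis.

> **(H)** The sets $A$, $B$ and $\{r\}$ are disjoint. The set $B$ is bad and $|B|=d+2$. The set $Z+s$ is good whenever $s\in A$, $Z\subseteq B+r$ and $|Z|\le d+1$.

**Lemma 4.2.** *Assume (H), $d\ge2$ and $A\ne\emptyset$. Suppose that a placement of $(A\cup B)+r$ has only one error $e$, which necessarily lies in $B$. Put $Y=B\setminus e$. Then, in this placement:*

1. *$Y+r$ is affinely independent;*
2. *each $s\in A$ lies on the line through $r$ and some $b(s)\in Y$;*
3. *$|A|\le d$.*

*Proof.* Identify the indices outside $e$ with their positions. These positions are distinct because $D$ is positive. By (H) and Lemma 4.1,
$$
\text{each } s\in A,\text{ together with any } d-1 \text{ points of } Y+r,\text{ lies in a mirror.}\tag{4.1}
$$
The set $Y$ lies in no mirror, since $B$ is bad.

Fix $s\in A$. If $Y+s$ were affinely dependent, then $s$ and at most $d-1$ points of $Y$ would span it. By (4.1), $Y$ would lie in a mirror. Thus $Y+s$ is an affine basis of $\mathbb R^d$, and we can write
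$$r-s=\sum_{b\in Y}c_b(b-s).$$

Suppose that two coefficients $c_b,c_{b'}$ are nonzero. The affine hull of $(Y\setminus\{b,b'\})+s$ has dimension $d-2$. Adding $b$, $b'$ or $r$ to it gives three different hyperplanes. All three are mirrors by (4.1), contrary to Lemma 4.1.

Since $r\ne s$, exactly one coefficient $c_b$ is nonzero. Since $r\neq b$, the point $s$ lies on the line through $r$ and $b$. Hence $Y+r$ is also an affine basis. This proves Items 1 and 2, and $b(s)$ is unique.

Now fix $b\in Y$, and let $F$ be the affine hull of $Y\setminus\{b\}$. Distinct points on the line through $r$ and $b$ span distinct hyperplanes with $F$. Each $s$ with $b(s)=b$ gives a mirror in this way. If some $s'$ has $b(s')\ne b$, then $s'$ and $r$ span the same hyperplane with $F$, so $r$ gives a mirror as well. At most two mirrors contain $F$. Therefore either $b(\cdot)$ is constant and $|A|\le2$, or it is injective and $|A|\le d$. ∎

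**Lemma 4.3.** *Assume (H), $d\ge2$ and $|A|=d+1$, and let $s_0\in A$. Then some $U\subseteq(A\cup B)+r$ satisfies*
$$s_0\in U,\qquad |U|\le2d+3,\qquad \operatorname{err}(U)\ge2.$$

*Proof.* Suppose not. For $s\in A-s_0$, the set $B\cup\{r,s_0,s\}$ has $d+5\le2d+3$ elements. It therefore has a placement with one error, and this error lies in $B$. In particular,
$$\{s_0,b,r,s\}\text{ is good for all } s\in A-s_0,\ b\in B.\tag{4.2}$$

Fix one such $s$ and one such placement, with error $e'$. Apply Lemma 4.2 to it, and write $Y=B\setminus e'$ and $b=b(s_0)$. Put
$$Z=(Y-b)\cup\{s_0,s\}.$$
The set $Z$ contains two distinct points on the line through $r$ and $s$. These are $s,b(s)$ if $b(s)\ne b$, and $s,s_0$ otherwise. So the affine hull of $Z$ contains $r$. It then contains $b$, and hence equals $\mathbb R^d$. By Lemma 4.1, $Z\cup e'$ is bad.

The set $A\cup B$ has $2d+3$ elements, so it has a placement $p$ with one error. This error lies in both bad sets $B$ and $Z\cup e'$. It therefore contains neither $s_0$ nor $b$.

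The triple $R=\{s_0,b,r\}$ is good and is spanned by $\{s_0,b\}$. The set $R+y$ is good for $y\in B$ by (H), and for $y\in A$ by (4.2). By Lemma 2.4, $p$ extends to $(A\cup B)+r$ with only one error. This contradicts Item 3 of Lemma 4.2. ∎

### 4.2 The Exact Block Size

The upper bound in Theorem 1.1(2) is trivial for $n\le N$. For $n\ge N+2$ it is the case $k=t+1$ of the following theorem.

**Theorem 4.4.** *Let $k\geq 0$, $|W|\ge k(d+1)+3$ and $\operatorname{err}(W)\ge k$. Then some $S\subseteq W$ has $|S|=k(d+1)+1$ and $\operatorname{err}(S)\ge k$.*

*Proof.* The case $k=0$ is trivial, and $k=1$ is Theorem 2.2. Assume the result up to some $k\ge1$. Let $W$ be a counterexample for $k+1$, so that
$$
\operatorname{err}(U)\le k\quad\text{for all } U\subseteq W \text{ with } |U|\le(k+1)(d+1)+1.\tag{4.3}
$$
Two applications of the induction hypothesis give $S'\subset S\subset W$ with
$$
|S|=k(d+1)+1,\quad \operatorname{err}(S)\ge k,\qquad |S'|=(k-1)(d+1)+1,\quad \operatorname{err}(S')\ge k-1 .
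$$
Put $R=W\setminus S$. Then $|R|\ge d+3$. By (2.1) and (4.3),
$$
Z+s\text{ is good for all } s\in S \text{ and } Z\subseteq R \text{ with } |Z|\le d+1.\tag{4.4}
$$

Suppose that $R+s$ is good for every $s\in S$, and let $Z$ be a basis of $R$. By (4.3), $S\cup Z$ has a placement with at most $k$ errors, and they all lie in $S$. Lemma 2.4 then gives $\operatorname{err}(W)\le k$, a contradiction.

So some $R+s$ is bad. By Theorem 2.2 it contains a bad set $B$ of size $d+2$, and (4.4) forces $B\subseteq R$. Choose $r\in R\setminus B$. There are three cases.

**Case 1: $d\ge2$.** Let $A$ consist of an index $s_0\in S'$ and $d$ indices of $S\setminus S'$. Then (H) holds by (4.4). Take $U$ from Lemma 4.3. We have $U\cap S'=\{s_0\}$, so
$$|S'\cup U|\le(k+1)(d+1)+1,\qquad \operatorname{err}(S'\cup U)\ge k+1.$$
This contradicts (4.3).

**Case 2: $d=1$ and $k\ge2$.** Choose $a\in S\setminus S'$. The set $(S'+a)\cup B$ has $2k+3$ elements, so it has a placement with at most $k$ errors. There must be $k-1$ errors in $S'$, one error $e$ in $B$, and no others.

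For $s\in S'+a$, the set $e+s$ is good by (4.4). Applying Lemma 4.1 to these sets, we see that the $2k$ indices of $S'+a$ occupy at most two positions. So at least $2k-2>k-1$ pairs in $S'+a$ coincide. Each of them is an error because $D$ is positive, a contradiction.

**Case 3: $d=k=1$.** Here $S$ and $B$ are disjoint bad triples, and every subset of $W$ with at most five elements has a placement with at most one error. Thus two bad triples cannot meet in exactly one index. Any other bad triple in $(S\cup B)+r$ must consist of $r$ and a pair from $S$, or of $r$ and a pair from $B$. These two kinds cannot both occur. The remaining argument is symmetric in $S$ and $B$, so we assume that the first kind does not occur.

For each pair $f\subset S$ there is a pair $e_f\subset B$ with $f\cup e_f$ bad. Otherwise, we could fix the two distinct points of $f$ on the line. They determine a unique position for each index of $B$, and these positions would realize $B$.

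By Theorem 2.2, the set $(f\cup e_f)+r$ contains a bad triple, which can only be $e_f+r$. Let $e$ be the single error of an optimal placement of $B+r$. It lies in both $B$ and $e_f+r$, so $e_f=e$ for all three pairs $f$. The bad sets $S$ and $f\cup e$, for $f\subset S$, have no pair in common. Hence $\operatorname{err}(S\cup e)\ge2$, contrary to (4.3). ∎

## 5 Deleting Points

The layers of Section 3 do not help here, since one deleted index can remove pairs from many layers. We compare optimal solutions with each other instead.

### 5.1 The Exact Block Size

**Theorem 5.1.** *Let $T\ge1$, and let $W$ be minimal under inclusion with $\operatorname{out}(W)\ge T$. Then $|W|\le T(d+3)$. If $D$ is positive and $T\ge2$, then $|W|\le T(d+2)$.*

*Proof.* Call $X\subseteq W$ *optimal* if $|X|=T$ and $W\setminus X$ is good. By minimality, $\operatorname{out}(W)=T$ and every index of $W$ lies in an optimal set.

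Choose optimal sets $X_0,\dots,X_\ell$ in turn, each containing an index not yet covered, until they cover $W$. Put
$$C_k=W\setminus(X_0\cup\dots\cup X_k),\qquad I_k=X_0\cap\dots\cap X_k.$$
Step $k\ge1$ has *gain* $g_k=|C_{k-1}|-|C_k|$, and $1\le g_k\le T$. Call the step *falling* if $\rho(C_k)<\rho(C_{k-1})$. There are at most $d+1$ falling steps. We claim that every other step satisfies
$$g_k\le|I_{k-1}|-|I_k|.\tag{5.1}$$

To see this, put $R=C_{k-1}$ and $S=W\setminus(R\cup X_k\cup I_{k-1})$. Each $s\in S$ is missed by some $X_j$ with $j<k$, so $R+s\subseteq W\setminus X_j$ is good. The set $S\cup C_k\subseteq W\setminus X_k$ is also good, and $C_k$ spans $R$. By Lemma 2.4, $S\cup R$ is good. Its complement in $W$ has
$$T+|I_{k-1}|-|I_k|-g_k$$
elements. This number is at least $\operatorname{out}(W)=T$, which proves (5.1).

By (5.1), the steps that are not falling gain at most $T$ in total. Hence
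$$|W|\le T+T+(d+1)T=T(d+3).$$

Now let $D$ be positive and $T\ge2$, and suppose that $|W|>T(d+2)$. The same count shows that there are exactly $d+1$ falling steps, each lowering $\rho$ by one. Thus $\rho(C_{\ell-1})=1$, and positivity gives $g_\ell=1$. It follows that $|W|=T(d+2)+1$, and that each of the other $d$ falling steps has gain $T$. These conclusions hold for every choice of the sequence. In particular, two disjoint optimal sets exist.

Start a new sequence with any two disjoint optimal sets $X_0,X_1$. Then $I_1=\emptyset$, so all later steps are falling by (5.1). As $|C_1|=dT+1>1$, step 2 is not the last, and its gain is $T$. Therefore:

> If $X,X'$ are disjoint optimal sets, then every optimal set is either contained in $X\cup X'$ or disjoint from it.

In the new sequence, $X_0,\dots,X_{\ell-1}$ are pairwise disjoint. The set $X_\ell$ has exactly one index outside their union. Since $T\ge2$, it also meets some $X_i$ with $i<\ell$. This contradicts the statement above, applied to $X_i$ and any other $X_j$ with $j<\ell$. ∎

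Taking $T=t+1$ gives the upper bounds in Theorem 1.1(3) and (4). The case $t=0$ of (4) follows from Theorem 2.2.

### 5.2 Reduction to One Block

The preceding proof uses optimal solutions, so it is not an efficient algorithm. We can obtain one at the cost of a constant factor in the block size. We begin as in [5], by packing bad sets and removing bases. We then apply a crown reduction [7].

**Theorem 5.2.** *In time polynomial in $n,d,t$, we can find a block $K$ with $|K|\le4(t+1)(d+2)$ such that $\operatorname{out}(K)\le t$ implies $\operatorname{out}([n])=\operatorname{out}(K)$.*

*Proof.* Use Lemma 2.3 to remove disjoint bad sets of size at most $d+3$. If we find $t+1$ of them, let $K$ be their union. Otherwise their union $X$ has at most $t(d+3)$ elements, and $C=[n]\setminus X$ is good. Remove sets $B_1,\dots,B_{2t+1}$ from $C$ in turn, each a basis of what is left at that time. Let $R$ be the final remainder.

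Call $\{x,c\}$, with $x\in X$ and $c\in R$, a *conflict* if $B_j\cup\{x,c\}$ is bad for at least $t+1$ values of $j$. Take a maximum matching in the bipartite graph of conflicts. Let $K$ consist of $X$, all the $B_j$, and the matched indices of $R$. Then
$$|K|\le2t(d+3)+(2t+1)(d+1)\le4(t+1)(d+2).$$

Let $O\subseteq K$ have size $\operatorname{out}(K)\le t$, with $K\setminus O$ good. It meets at most $t$ of the $B_j$, so it meets every conflict inside $K$. Let $Z$ consist of the unmatched indices of $R$ and all indices reachable from them by alternating paths. All neighbours of $Z\cap R$ lie in $Z$. Since the matching is maximum, each index of $Z\cap X$ is matched within $Z$. It follows that
$$O'=(O\setminus Z)\cup(Z\cap X)$$
meets every conflict, and that $|O'|\le|O|$.

The set $K\setminus(R\cup O')$ is contained in $K\setminus O$, so it is good. Using (F1), glue a realization of it to a realization of $C\setminus O'$. This gives a placement $p$ of $[n]\setminus O'$ in which any error has the form $\{x,c\}$, with $x\in X$ and $c\in R$.

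Suppose that there is such an error. At least $t+1$ of the $B_j$ miss $O'$. For each of them, $p_c$ lies in the affine hull of $p(B_j)$, so $B_j\cup\{x,c\}$ is bad by (F1) and (F2). Thus $\{x,c\}$ is a conflict missed by $O'$, a contradiction. Hence $[n]\setminus O'$ is good. ∎

## 6 Hard Cases; Sharpness

We use two families of data. Each has $m$ classes $L_0,\dots,L_{m-1}$ of indices, with the members of each class numbered $1,2,\dots$. Both families have the following properties.

* **(E1)** A block that misses some class is good.
* **(E2)** For each $\lambda$, any member of $L_0$ forms a bad set with the $\lambda$-th members of the other classes.

Let $v_0,\dots,v_d\in\mathbb R^d$ be unit vectors with $v_i^Tv_j=-1/d$ for $i\ne j$. They are the vertices of a regular simplex with centre $0$.

**Example 6.1** ($m=d+3$). Add two indices $x,y$ to this simplex, each at distance $1$ from all the $v_i$, and set $D_{xy}=4/d^2$. This set is bad, since both $x$ and $y$ would have to be at $0$. It becomes good if $x$ or $y$ is deleted. If $v_j$ is deleted, we can put $x$ at $0$ and $y$ at $-2v_j/d$. Thus it is one of Menger's pseudo-Euclidean sets [6]. Replacing each index by a class of copies at mutual distance $0$ gives (E1) and (E2).

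**Example 6.2** ($m=d+2$, positive data). Let the squared distance between member $\lambda$ of $L_i$ and member $\mu$ of $L_j$ be
$$(\lambda-\mu)^2\quad\text{if } i=j,\qquad \lambda^2+\mu^2+\frac{2\lambda\mu}{d}\quad\text{if } i\ne j.$$
Any $d+1$ classes are realized by the points $\lambda v_i$, which gives (E1). In (E2), the $\lambda$-th members form a regular simplex of circumradius $\lambda$. The member of $L_0$ is equidistant from them, so it would have to be at the centre. But its prescribed distance from them exceeds $\lambda$.

*Proof of sharpness in Theorem 1.1.* Use Example 6.1 for rows (1) and (3), and Example 6.2 for rows (2) and (4).

For deletion we have $N=(t+1)m$. Choose $n\ge N$ indices that include the first $t+1$ members of every class. By (E2) there are $t+1$ disjoint bad sets, so $\operatorname{out}([n])>t$. A block of order less than $N$ has at most $t$ members in some class. Deleting them repairs it, by (E1).

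For changes we have $N=(t+1)(m-1)+1$. Choose $n\ge N$ indices, with exactly one member $x$ of $L_0$ and at least the first $t+1$ members of every other class. There are $t+1$ bad sets that meet only in $x$, so $\operatorname{err}([n])>t$.

Now let $|S|<N$. If $x\notin S$, then $S$ is good. Otherwise $|S\cap L_j|\le t$ for some $j\neq0$. Glue realizations of $S-x$ and $S\setminus L_j$, using (F1). All errors of the resulting placement join $x$ to $S\cap L_j$, so $\operatorname{err}(S)\le t$. ∎

**Example 6.3** (the excluded order). The restrictions on $n$ in rows (2) and (4) cannot simply be dropped. For $t=0$, the original $d+3$ indices of Example 6.1 show this.

For $d=t=1$, take the squared graph distances of a cycle of length six. The odd vertices and the even vertices form two disjoint bad triples, so two changes are needed. After any one vertex is deleted, placing the remaining path at $1,\dots,5$ leaves only one error, between its two ends.

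## 7 Conclusion

We have found the exact block sizes that decide whether a distance matrix can be repaired by $t$ changes or by $t$ deletions. For changes, a deciding block within the optimal bound is computed in polynomial time. In particular, the single error problem of [2] always reduces to a block of order at most $2d+5$.

Two questions remain open. We do not know for which pairs $(d,t)$, beyond those in Example 6.3, the order $n=N+1$ in row (2) is really an exception. We also do not know the exact block size when changes and deletions are both allowed, with separate budgets.
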